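# Approximate Modularity on Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modularity equation makes sense on every finite family of sets closed under union and intersection, that is, on the ideals of a finite poset $P$. On the family of all subsets, a theorem of Kalton and Roberts says that a function satisfying the equation up to a unit error is within a constant of a modular function. We determine the families on which this remains true.

There are exactly two obstructions: many long, mutually incomparable chains, and the left-to-right order on dyadic intervals and their midpoints. If the largest obstruction inside $P$ has $s$ elements, then the worst-case distance to modularity is at least $\frac18\lg s$ and at most $O(s^{11})$. Both logarithmic and polynomial growth in $s$ occur.

We also find the worst-case distance in terms of the size $n$, the width $w$, and the height $h$ of $P$. It is $\Theta(\log n)$, $\Theta(w)$, and $\Theta(h)$, respectively.

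## I. Introduction

A real-valued function $f$ on a family of sets is *approximately modular* if all members $X,Y$ of the family satisfy

$$|f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)|\le 1. \tag{1}$$

Chierichetti, Das, Dasgupta, and Kumar [4] proved that such a function on all subsets of $[n]$ is $O(\log n)$-close to a modular function, and conjectured that this bound is optimal. As pointed out in [6], it is not: an earlier theorem of Kalton and Roberts [11] gives $O(1)$.

The two proofs, however, ask different things of the domain. Kalton and Roberts cut sets into arbitrary pieces and reassemble them along an expander. The striped networks of [4] only form unions and intersections, so they work on every family on which (1) can be written down. These families are the finite distributive lattices, and they are a standard domain for submodular optimization [7], [9]. Examples are integer boxes, the sets of tasks that respect given precedence constraints, and the minimum cuts between two vertices of a network. This raises a question that, to our knowledge, has not been asked: *on which distributive lattices can the logarithm be replaced by a constant?*

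*Our contributions:* By Birkhoff's theorem, every finite distributive lattice is isomorphic to the lattice $J(P)$ of ideals of a poset $P$. The Boolean cube corresponds to an antichain. Let $\kappa(P)$ be the largest possible $\ell_\infty$-distance from an approximately modular function on $J(P)$ to the modular functions.

Our main result answers the question in terms of two families of posets. The *bundle* $G_k$ consists of $k$ mutually incomparable chains of $k$ elements each, so that $J(G_k)$ is the grid $\{0,\dots,k\}^k$. The *dyadic tree* $T_t$ consists of the open dyadic intervals of the first $t$ generations and their midpoints, ordered from left to right. Let $s(P)$ be the number of elements in the largest bundle or dyadic tree that is an induced subposet of $P$. We prove (Theorem 18) that

$$\tfrac18\lg s(P)\;\le\;\kappa(P)\;\le\;2^{22}\,s(P)^{11}.$$

Thus *the Kalton–Roberts theorem holds on a class of finite distributive lattices if and only if their posets exclude some bundle and some dyadic tree.* Neither family of obstructions can be dropped. On every such class, a modular function that is $O(\sqrt{|P|})$-close can be reconstructed in polynomial time from $O(|P|)$ queries (Corollary 13).

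We also determine the order of growth of $\kappa$ in each of the three basic parameters of a poset (Sections IV and V).

| Posets with | Lower bound on $\sup\kappa$ | Upper bound on $\sup\kappa$ |
|---|---|---|
| at most $n$ elements | $(\lg n-2)/4$ | $\lceil 5\lg n\rceil$ |
| width at most $w$ | $(w-1)/4$ | $w-1$ |
| height at most $h$ | $(h-1)/2$ | $54h$ |

By the first row, the logarithm conjectured in [4] is the correct answer for the class of domains on which their argument works.

The main technical step is a structure theorem for posets. Call an ordered partition *banded* if any two non-adjacent parts are completely comparable. We show that $O(1+\log s(P))$ rounds of banded partitions reduce $P$ to antichains. An ideal cuts at most two parts of a banded partition, however many parts there are. Hence the Kalton–Roberts approximations on the antichains can be glued together, and each round only doubles the error. The lower bounds come from three explicit functions: a quadratic form, an entropy, and a potential from the theory of comparator networks.

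*Related work:* Work on the Kalton–Roberts theorem has concentrated on the value of the constant for Boolean algebras. Feige, Feldman, and Talgam-Cohen [6] obtained the bound $12.65$ under (1), and a reconstruction algorithm with linearly many queries. We use both results. For the version that constrains only disjoint pairs, Gnacik, Guzik, and Kania [8] proved the lower bound $3$, and Ho and Kania [10] the upper bound $18.71$.

Two papers consider other lattices. Badora, Kochanek, and Przebieracz [3] treat approximate join homomorphisms between lattices, which is a different equation. Kania [12] applies the Kalton–Roberts theorem separately to each Boolean block of an orthomodular lattice.

Posets without two long incomparable chains have been studied in connection with on-line chain partitions; see, e.g., [5]. The closest relative of our structure theorem that we know is Tomon's theorem [16], which finds many large, mutually incomparable sets in a poset with many incomparable pairs. There, largeness means cardinality. Our notion of largeness is not additive, so we do not use counting. The doubling of scales in our proof is in the spirit of iterative sparsification [14].

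Three further ingredients are borrowed. The inequality in Section IV-A is from the analysis of polar codes [2]. Entropy is the classical example of a nearly affine function that is far from affine, going back to Ribe [15]. The function in Section V-C is Alekseev's potential for selection networks [1], [13].

## II. Preliminaries

All posets are finite and all subposets are induced. We say that $P$ *contains* $Q$ if some subposet of $P$ is isomorphic to $Q$, and that $P$ is *$Q$-free* otherwise. The *height* and *width* of $P$ are the largest sizes of a chain and of an antichain. An *ideal* is a downward closed subset, and $J(P)$ is the family of all ideals. Every nonempty family of subsets of $[n]$ closed under union and intersection is isomorphic to some $J(P)$ with $|P|\le n$.

**Definition 1** (Modularity)**.** *A function $f:J(P)\to\mathbb R$ is* approximately modular *if (1) holds for all $X,Y\in J(P)$. It is* modular *if the left side of (1) is always zero.*

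The modular functions are exactly those of the form

$$g(X)=w_0+\sum_{p\in X}w_p. \tag{2}$$

Indeed, let ${\downarrow}p=\{q: q\le p\}$. If $g$ is modular and $p$ is maximal in $X$, then $g(X)-g(X\setminus\{p\})=g({\downarrow}p)-g({\downarrow}p\setminus\{p\})$, which depends only on $p$.

**Definition 2** (Stability constant)**.** *Let $|f-g|=\max_{X\in J(P)}|f(X)-g(X)|$, and let $\operatorname{dist}(f)$ be the minimum of $|f-g|$ over modular $g$. Then $\kappa(P)$ is the supremum of $\operatorname{dist}(f)$ over approximately modular $f:J(P)\to\mathbb R$.*

**Definition 3** (Obstructions)**.** *Let $G_{r,k}$ be the disjoint union of $r$ chains of $k$ elements each, with no relations between different chains. The* bundle *$G_k$ is $G_{k,k}$.*

*For $t\ge1$, the* dyadic tree *$T_t$ consists of the open intervals $v=(i2^{-\ell},(i+1)2^{-\ell})$ with $0\le \ell<t$ and $0\le i<2^\ell$, together with their midpoints $m(v)$. We put $u<v$ if every point of $u$ is smaller than every point of $v$.*

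*For nonempty $P$, let $s(P)$ be the largest number of elements in a bundle or dyadic tree contained in $P$.*

We have $|G_k|=k^2$ and $|T_t|=2^{t+1}-2$. The poset $T_1$ is a pair of incomparable elements. For $t\ge2$, the poset $T_t$ consists of two copies $A,A'$ of $T_{t-1}$, an element $q$ with $A<q<A'$, and an element incomparable to all of these. No $T_t$ has a least or a greatest element.

We rely on the following results for the cube.

**Theorem 4** ([11]; Theorems 1.1 and 1.4 in [6])**.** *If $f:2^{[n]}\to\mathbb R$ is approximately modular, then $\operatorname{dist}(f)\le13$. Moreover, a deterministic polynomial-time algorithm finds a modular $g$ with $|f-g|=O(\sqrt n)$ from $O(n)$ non-adaptive queries to $f$.*

Two distributions on $J(P)$ have *equal marginals* if each $p\in P$ belongs to the random ideal with the same probability under both. The next lemma is Lemma 10 of [4], restated for $J(P)$.

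**Lemma 5.** *For every $f:J(P)\to\mathbb R$,*

$$\operatorname{dist}(f)=\tfrac12\max\left(E_{\mu^+}[f]-E_{\mu^-}[f]\right),$$

*where $\mu^+,\mu^-$ range over pairs of distributions on $J(P)$ with equal marginals. The maximum is attained by a pair with rational probabilities.*

*Proof:* By (2), $\operatorname{dist}(f)$ is the value of a linear program. Its dual maximizes $\sum_X f(X)(y^+_X-y^-_X)$ over $y^\pm\ge0$, subject to $\sum_X y^+_X=\sum_X y^-_X=\frac12$ and $\sum_{X\ni p}y^+_X=\sum_{X\ni p}y^-_X$ for all $p$. Take an optimal vertex of this rational polytope and put $\mu^\pm=2y^\pm$. ∎

*Notation:* We write $\lg$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. Inside a given poset, ${\uparrow}x=\{q:q\ge x\}$, and $\operatorname{Inc}(x)$ is the set of elements incomparable to $x$. A *segment* is a set $[x,y]={\uparrow}x\cap{\downarrow}y$ with $x\le y$.

## III. A polynomial upper bound in the obstruction size

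This section shows that only bundles and dyadic trees can make $\kappa$ large.

**Theorem 6.** *Every nonempty poset satisfies $\kappa(P)\le 2^{22}s(P)^{11}$.*

### A. Outline of the method

In Section III-B we define the depth of a poset and show that $\kappa$ is at most exponential in it. It then remains to bound the depth by $O(1+\log s(P))$.

We do this by induction, showing that a constant number of rounds either shortens the tallest dyadic tree or halves the number of mutually incomparable long chains. Section III-C provides two tools. The first reduces the problem to the sets $\operatorname{Inc}(p)$. If $P$ is $T_t$-free, no element of such a set has a copy of $T_{t-1}$ both below and above it within the set. The second tool cuts the set into a few pieces that are $T_{t-1}$-free, and a few *thin* pieces, in which only the segments are known to be simpler. Section III-D handles the thin pieces by a second induction.

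### B. Layerings and depth

**Definition 7** (Depth)**.** *A* layering *of $P$ is an ordered partition $(P_1,\dots,P_m)$, with empty parts allowed, such that every union $P_1\cup\dots\cup P_i$ is an ideal. It is* banded *if $x<y$ whenever $x\in P_i$, $y\in P_j$, and $j\ge i+2$.*

*Antichains, including the empty one, have depth $0$. A poset has depth at most $d+1$ if it has a banded layering whose parts have depth at most $d$. We write $\delta(P)$ for the least $d$ such that $P$ has depth at most $d$.*

Replacing a part of a layering by a layering of that part gives another layering.

**Observation 8.** *(i) Depth does not increase on passing to a subposet, and is unchanged when the order is reversed.*

*(ii) If $P$ has a layering, not necessarily banded, into $m$ parts of depth at most $d$, then $\delta(P)\le d+\lceil\lg m\rceil$.*

*(iii) A poset of height at most $h$ has depth at most $\lceil\lg h\rceil$.*

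*Proof:* For (i), restrict or reverse the layerings. For (ii), a layering with two parts is always banded, so we may repeatedly halve the list of parts. For (iii), repeatedly removing the minimal elements gives a layering into at most $h$ antichains. ∎

**Lemma 9.** *Let $\delta(P)\le d$ and let $f:J(P)\to\mathbb R$ be approximately modular. There is a modular $g$ that agrees with $f$ at $\emptyset$ and at $P$ and satisfies $|f-g|\le 27\cdot2^d-1$. In particular, $\kappa(P)\le27\cdot 2^{\delta(P)}$.*

*Proof:* We use induction on $d$; the empty poset is trivial. If $d=0$, Theorem 4 gives a modular $g_0$ such that $e=f-g_0$ is at most $13$ in absolute value. Then

$$g(X)=g_0(X)+\left(1-\frac{|X|}{|P|}\right)e(\emptyset)+\frac{|X|}{|P|}\,e(P)$$

is modular, agrees with $f$ at $\emptyset$ and $P$, and has $|f-g|\le26$.

For $d\ge1$, take a banded layering $(P_1,\dots,P_m)$ into parts of depth at most $d-1$. We may assume that $P_m=\emptyset$. Put $C_i=P_1\cup\dots\cup P_i$ and $c=27\cdot2^{d-1}-1$. The function $Y\mapsto f(C_{i-1}\cup Y)$ is approximately modular on $J(P_i)$. Let $g_i$ be the modular function that the induction hypothesis gives for it.

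Define $g$ by (2), with $w_0=f(\emptyset)$ and with each $p\in P_i$ given its weight in $g_i$. The weights in $P_i$ sum to $f(C_i)-f(C_{i-1})$. Hence $g(C_i)=f(C_i)$ and $g(C_{i-1}\cup Y)=g_i(Y)$ for all $i$. So $e=f-g$ is approximately modular, vanishes at each $C_i$, and is at most $c$ in absolute value on every ideal between two consecutive $C_i$.

Now let $X\ne P$ be an ideal, and let $i$ be least with $P_i\not\subseteq X$. Since the layering is banded, $C_{i-1}\subseteq X\subseteq C_{i+1}$. Applying (1) to $X$ and $C_i$ gives

$$|e(X)|\le|e(X\cap C_i)|+|e(X\cup C_i)|+1\le2c+1=27\cdot2^d-1.$$

∎

### C. Two ways to cut a poset

**Lemma 10.** *If $\delta(\operatorname{Inc}(p))\le d$ for every $p\in P$, then $\delta(P)\le d+2$.*

*Proof:* Let $p_1,\dots,p_n$ be a linear extension of $P$, and set $a_0=0$. Given $a_i<n$, let $a_{i+1}$ be the largest $j>a_i$ such that $p_j$ is incomparable to one of $p_1,\dots,p_{a_i}$. If there is no such $j$, let $a_{i+1}=a_i+1$. The sets $P_{i+1}=\{p_j:a_i<j\le a_{i+1}\}$ form a layering. It is banded, because an element of index greater than $a_{i+1}$ is comparable to, and hence above, each of $p_1,\dots,p_{a_i}$.

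It remains to show that every part has depth at most $d+1$. Suppose that $P_{i+1}$ is not a singleton. Then its last element $y$ is incomparable to some $x$ in an earlier part. No $q\in P_{i+1}$ is below $x$ or strictly above $y$. If $q>x$, then $q\le y$ is also impossible, so $q\in\operatorname{Inc}(y)$. Thus $(P_{i+1}\setminus{\uparrow}x,\;P_{i+1}\cap{\uparrow}x)$ is a layering of $P_{i+1}$ into a subset of $\operatorname{Inc}(x)$ and a subset of $\operatorname{Inc}(y)$. Observation 8 completes the proof. ∎

Fix an integer $k\ge1$. Let $\nu(Q)$ be the largest $r\ge0$ such that $Q$ contains $G_{r,k}$. If $A,A'\subseteq Q$ and every element of $A$ is incomparable to every element of $A'$, then

$$\nu(Q)\ge\nu(A)+\nu(A'). \tag{3}$$

For an integer $b\ge0$, call $Q$ *$b$-thin* if every segment $[x,y]$ of $Q$ has $\nu([x,y])<2^b$. When $Q$ is a subposet of a larger poset, segments are taken inside $Q$. Thinness passes to subposets and is unchanged when the order is reversed. Since a chain lies in the segment between its ends, a $0$-thin poset has no $k$-element chain. Its depth is therefore at most $\lceil\lg k\rceil$.

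**Lemma 11.** *Let $m\ge1$ and $b\ge0$ be integers with $\nu(Q)<m2^b$.*

*(i) $Q$ has a layering into at most $2m-1$ parts, each of which is $b$-thin or is contained in ${\downarrow}y$ for some $y\in Q$. The same holds with ${\uparrow}y$ in place of ${\downarrow}y$.*

*(ii) $Q$ has a layering into at most $4m^2$ parts, each of which is $b$-thin or is contained in a segment of $Q$.*

*Proof:* (i) We use induction on $m$. If $Q$ is $b$-thin, as it must be when $m=1$, a single part suffices. Otherwise, let $x$ be maximal among the elements for which some $y\ge x$ has $\nu([x,y])\ge2^b$, and fix such a $y$. With $Q'=Q\setminus({\downarrow}y\cup{\uparrow}x)$, the triple

$$({\downarrow}y,\;Q',\;{\uparrow}x\setminus{\downarrow}y)$$

is a layering. Its last part consists of elements strictly above $x$, so it is $b$-thin by the choice of $x$.

Any element comparable to a member of $[x,y]$ lies in ${\downarrow}y\cup{\uparrow}x$. So (3) gives $\nu(Q')\le\nu(Q)-2^b<(m-1)2^b$. By induction, $Q'$ can be replaced by at most $2m-3$ parts of the required kind. Reversing the order gives the second statement.

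(ii) Apply the first statement of (i) to $Q$. Then apply the second statement to each part that lies in some ${\downarrow}y$. Every resulting part is $b$-thin or lies in a set of the form ${\uparrow}x\cap{\downarrow}y$. ∎

### D. The structure theorem

**Theorem 12.** *Let $k,t\ge1$ and $a\ge0$ be integers. If $P$ contains neither $G_{2^a,k}$ nor $T_t$, then*

$$\delta(P)\le\lceil\lg k\rceil+11a+5t.$$

*Proof:* We use induction on $a+t$. If $a=0$, then $P$ has height less than $k$, and Observation 8(iii) applies. If $t=1$, then $P$ is a chain, and its layering into singletons shows that $\delta(P)\le1$.

Assume now that $a\ge1$ and $t\ge2$, and write $B=\lceil\lg k\rceil+11a+5t$. For subposets $Q$ of $P$, we have $\nu(Q)<2^a$, and the induction hypothesis gives

$$\nu(Q)<2^{a-j}\ \Longrightarrow\ \delta(Q)\le B-11j\qquad(1\le j\le a), \tag{4}$$

$$Q\text{ is }T_{t-1}\text{-free}\ \Longrightarrow\ \delta(Q)\le B-5. \tag{5}$$

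We first claim that, for subposets $Q$ of $P$,

$$Q\text{ is }(a-j)\text{-thin}\ \Longrightarrow\ \delta(Q)\le B-7j+2\qquad(1\le j\le a). \tag{6}$$

We prove (6) by downward induction on $j$. Let $Q$ be $(a-j)$-thin, and put $b=\max(0,a-2j)$ and $m=4^j$. Then $\nu(Q)<2^a\le m2^b$, so Lemma 11(ii) gives a layering of $Q$ into at most $2^{4j+2}$ parts. Each part has depth at most $B-11j$:

- A part contained in a segment of $Q$ has $\nu<2^{a-j}$, so (4) applies.
- If $b=0$, a $b$-thin part has depth at most $\lceil\lg k\rceil\le B-11j$.
- If $b>0$, then $j<2j<a$. By (6) for $2j$, a $b$-thin part has depth at most $B-14j+2\le B-11j$.

Observation 8(ii) now gives $\delta(Q)\le B-11j+4j+2$, which proves (6). In particular, every $(a-1)$-thin subposet of $P$ has depth at most $B-5$.

Next, fix $p\in P$ and work inside $R=\operatorname{Inc}(p)$. For $q\in R$, the sets ${\downarrow}q$ and ${\uparrow}q$ cannot both contain $T_{t-1}$. Indeed, the two copies would avoid $q$, because $T_{t-1}$ has no greatest or least element. Together with $q$ and $p$, they would then form a copy of $T_t$.

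Let $R_1$ be the set of $q\in R$ for which ${\downarrow}q$ is $T_{t-1}$-free, and let $R_2=R\setminus R_1$. Then $(R_1,R_2)$ is a layering of $R$, and ${\uparrow}q$ is $T_{t-1}$-free for every $q\in R_2$. Apply Lemma 11(i) with $m=2$ and $b=a-1$, using its first statement for $R_1$ and its second for $R_2$. This gives a layering of $R$ into at most six parts, each of them $(a-1)$-thin or $T_{t-1}$-free.

By (5) and (6), each of these parts has depth at most $B-5$. Hence $\delta(R)\le B-2$. Since $p$ was arbitrary, Lemma 10 gives $\delta(P)\le B$. ∎

### E. Proof of Theorem 6

Write $s=s(P)$, and take $k=\lfloor\sqrt s\rfloor+1$, $a=\lceil\lg k\rceil$, and $t=\lfloor\lg s\rfloor+1$. Both $G_k$ and $T_t$ have more than $s$ elements, and $2^a\ge k$. So $P$ contains neither $G_{2^a,k}$ nor $T_t$. Since $a\le\frac12\lg s+1$, Theorem 12 gives

$$\delta(P)\le12a+5t\le11\lg s+17.$$

By Lemma 9, $\kappa(P)\le27\cdot2^{17}s^{11}\le2^{22}s^{11}$. ∎

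The proof also yields an algorithm.

**Corollary 13.** *Fix $s$. There is a deterministic polynomial-time algorithm with the following guarantee. Given an $n$-element poset $P$ with $s(P)\le s$ and oracle access to an approximately modular $f:J(P)\to\mathbb R$, it makes $O(n)$ non-adaptive queries and returns a modular $g$ with $|f-g|=O(\sqrt n)$.*

*Proof:* The constructions in Sections III-C and III-D recurse to bounded depth. They only need to test subposets for copies of posets of bounded size, so they run in polynomial time by exhaustive search.

They end in a layering of $P$ into antichains $A_1,\dots,A_m$, which we may take to be nonempty. Apply the algorithm of Theorem 4 to each function $Y\mapsto f(A_1\cup\dots\cup A_{i-1}\cup Y)$, using $O(|A_i|)$ queries. Then adjust and glue the results as in Lemma 9. The final error is $O(2^{11\lg s+17}\sqrt n)=O(\sqrt n)$. ∎

Already for antichains, polynomially many queries cannot achieve error $o(\sqrt{n/\log n})$ [4].

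## IV. Upper bounds in size, width, and height

**Theorem 14.** *If $P$ has $n\ge1$ elements, width $w$, and height $h$, then (i) $\kappa(P)\le\lceil5\lg n\rceil$, (ii) $\kappa(P)\le w-1$, and (iii) $\kappa(P)\le54h$.*

Part (iii) follows from Observation 8(iii) and Lemma 9. For the other two parts, let $f$ be approximately modular, let $M=\operatorname{dist}(f)$, and let $\mu^+,\mu^-$ be an optimal rational pair from Lemma 5.

### A. Proof of Theorem 14(i)

This is the striped network argument of [4], with the inequality of [2] in place of their analysis of an iterated function system. After subtracting a closest modular function, we may assume that $f$ takes values in $[-M,M]$.

For a distribution $\mu$ on $J(P)$, let $\mu^\cup$ and $\mu^\cap$ be the laws of the union and the intersection of two independent samples. By (1), the average of $E_{\mu^\cup}[f]$ and $E_{\mu^\cap}[f]$ is within $\frac12$ of $E_\mu[f]$. Apply one uniformly random word in $\{\cup,\cap\}^\ell$ to both $\mu^+$ and $\mu^-$. Given the word, draw $X^+$ and $X^-$ independently from the two results. Then

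$$2M-\ell\le E\left[f(X^+)-f(X^-)\right]\le2M\Pr[X^+\ne X^-]. \tag{7}$$

Each element has the same marginal $z$ on both sides at every step, and a step replaces $z$ by $z^2$ or by $2z-z^2$. For $\phi(z)=\sqrt{z(1-z)}$, the Cauchy–Schwarz inequality gives

$$\frac{\phi(z^2)+\phi(2z-z^2)}2=\phi(z)\cdot\frac{\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}}2\le\frac{\sqrt3}2\,\phi(z).$$

An element with final marginal $z$ lies in exactly one of $X^+,X^-$ with probability $2z(1-z)\le\phi(z)$. Since $\phi\le\frac12$, a union bound gives $\Pr[X^+\ne X^-]\le\frac n2(\sqrt3/2)^\ell$. For $\ell=\lceil5\lg n\rceil$ this is at most $\frac12$, and (7) gives $M\le\ell$. ∎

### B. Proof of Theorem 14(ii)

By Dilworth's theorem, $P$ is a union of chains $\Gamma_1,\dots,\Gamma_w$. The intersections of ideals with a fixed chain, which we call *traces*, are nested. Write $\mu^+$ and $\mu^-$ as uniform distributions on two lists of $N$ ideals each, and process each list $X_1,\dots,X_N$ as follows.

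First reorder the list so that its traces on $\Gamma_1$ increase. Then, for $c=2,\dots,w$ in turn, run selection sort on the traces on $\Gamma_c$. To exchange two traces that are out of order, in positions $i<j$, replace $(X_i,X_j)$ by $(X_i\cap X_j,\,X_i\cup X_j)$. This leaves the traces on the previously sorted chains unchanged. It also preserves all marginals, and changes $\sum_i f(X_i)$ by at most $1$.

After at most $(w-1)N$ replacements, the list is increasing. An increasing list is determined by its marginals, since an element with marginal $j/N$ lies in exactly the last $j$ sets. So the two lists become identical, and $2MN\le2(w-1)N$. ∎

## V. Lower bounds

In each of the next three lemmas, we exhibit an approximately modular $f$ and two random ideals $X^+,X^-$ with equal marginals, and then apply Lemma 5. In the first two, the marginals must agree on all of $P$, including the elements outside the obstruction.

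### A. Dyadic trees

**Lemma 15.** *If $P$ contains $T_t$, then $\kappa(P)\ge t/4$.*

*Proof:* Identify $T_t$ with its copy in $P$. Let $f(X)$ be the number of intervals $v\in T_t$ such that both $v$ and its midpoint $m(v)$ belong to $X$. For ideals $X$ and $Y$, the quantity

$$f(X\cup Y)+f(X\cap Y)-f(X)-f(Y)$$

counts the intervals $v$ for which one of $v,m(v)$ lies in $X\setminus Y$ and the other lies in $Y\setminus X$. The midpoints form a chain, so by symmetry we may assume that none of them lies in $X\setminus Y$. Every counted interval then has $v\in X\setminus Y$ and $m(v)\in Y\setminus X$.

Each element of $X\setminus Y$ is incomparable to each element of $Y\setminus X$. Hence two counted intervals must contain each other's midpoints. But two distinct dyadic intervals that meet are nested, and the smaller one misses the midpoint of the larger. So at most one interval is counted, and $f$ is approximately modular.

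Pick $\tau$ uniformly in $(0,1)$; almost surely it is not a dyadic rational. Define

$$D=\{p\in P:\text{ every }u\in T_t\text{ with }u\le p\text{ lies entirely to the left of }\tau\}.$$

This is an ideal, and $D\cap T_t$ consists exactly of the elements to the left of $\tau$. Split the $t$ intervals that contain $\tau$ into the set $S^+$ of those with $m(v)<\tau$ and the set $S^-$ of those with $m(v)>\tau$. Put $X^\pm=D\cup S^\pm$. These sets are ideals: if $\tau\in v$ and $p<v$, then every $u\in T_t$ with $u\le p$ has $u<v$, so $p\in D$.

The sets $S^\pm$ are disjoint from $D$, and each interval is equally likely to be in $S^+$ and in $S^-$. Hence the marginals are equal. Finally, $f(X^+)=f(D)+|S^+|$ and $f(X^-)=f(D)$, while $E[|S^+|]=t/2$. ∎

This $f$ is supermodular. On the cube, by contrast, an approximately modular function that is submodular or supermodular is within $\frac12$ of a modular one [6, Proposition 2.12].

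### B. Bundles

**Lemma 16.** *If $P$ contains $G_k$, then $\kappa(P)\ge\frac14\lg k$.*

*Proof:* Let $\Gamma_1,\dots,\Gamma_k$ be the chains of the bundle. For an ideal $X$, let $\pi_X$ be the law of $|X\cap\Gamma_i|$ for a uniform $i\in[k]$. Put $f(X)=\frac12H(\pi_X)$, where $H$ is the entropy in bits.

On each chain, the traces of $X\cup Y$ and $X\cap Y$ are those of $X$ and $Y$ in some order. Therefore

$$\pi:=\tfrac12(\pi_X+\pi_Y)=\tfrac12(\pi_{X\cup Y}+\pi_{X\cap Y}).$$

The entropy of an even mixture of two distributions exceeds their average entropy by an amount in $[0,1]$. So $f(X)+f(Y)$ and $f(X\cup Y)+f(X\cap Y)$ both lie in $[H(\pi)-1,H(\pi)]$, and $f$ is approximately modular.

Let $D$ be the ideal of all $p\in P$ such that no element $u$ of the bundle has $u\le p$. Let $\gamma_{i,j}$ be the $j$th smallest element of $\Gamma_i$. For $x\in[k]^k$, put

$$X(x)=D\cup\bigcup_{i=1}^k{\downarrow}\gamma_{i,x_i}.$$

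Then $|X(x)\cap\Gamma_i|=x_i$. An element $p\notin D$ satisfies $p\ge u$ for some $u$ in some $\Gamma_i$, so it is below no element of another chain. Whether $p\in X(x)$ thus depends on $x_i$ alone.

Let $X^+=X(x)$ for a uniformly random permutation $x$ of $[k]$, and let $X^-=X(j,\dots,j)$ for a uniform $j\in[k]$. Each coordinate is uniform in both cases, so the marginals are equal. We have $f(X^+)=\frac12\lg k$ and $f(X^-)=0$. ∎

### C. Posets of small height

**Lemma 17.** *For every $h\ge1$, there is a poset $L_h$ of height $h$ with $\kappa(L_h)\ge(h-1)/2$.*

*Proof:* Put $N=2^h$. Let $L_h$ consist of the subsets of $[N]$ of sizes $1,2,4,\dots,2^{h-1}$, ordered by inclusion. For an ideal $X\ne L_h$, let $f(X)$ be the least $\ell$ such that some set of size $2^\ell$ is missing from $X$. Let $f(L_h)=h$.

Suppose that $f(X)\le f(Y)=b$. Clearly $f(X\cap Y)=f(X)$ and $f(X\cup Y)\ge b$. We claim that $f(X\cup Y)\le b+1$. This is trivial if $b+1\ge h$. Otherwise, there are sets $S\notin X$ and $S'\notin Y$ in $L_h$, each of size at most $2^b$. Any set of size $2^{b+1}$ containing $S\cup S'$ is missing from both $X$ and $Y$, which proves the claim. Hence $f$ is approximately modular.

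For a uniform $y\in[N]$, let $X^+=\{S\in L_h:|S|<y\}$ and $X^-=\{S\in L_h:y\notin S\}$. Each $S$ has marginal $1-|S|/N$ in both. We have $f(X^-)=0$, and

$$E[f(X^+)]=\sum_{\ell=0}^{h-1}\left(1-\frac{2^\ell}{N}\right)>h-1.$$

∎

### D. The characterization

**Theorem 18.** *Every nonempty poset satisfies*

$$\tfrac18\lg s(P)\le\kappa(P)\le2^{22}s(P)^{11}.$$

*Consequently, $\kappa$ is bounded on a class of posets if and only if there are $k$ and $t$ such that no member of the class contains $G_k$ or $T_t$.*

*Proof:* The upper bound is Theorem 6. The lower bound follows from Lemmas 15 and 16, because $\lg|T_t|\le2t$ and $\lg|G_k|=2\lg k$. ∎

Both obstructions are needed. Dyadic trees are interval orders, so they are $G_2$-free. Bundles are $T_2$-free, because $T_2$ is not a disjoint union of mutually incomparable chains. The theorem also covers classes of unbounded width and height. For example, unit intervals ordered from left to right contain neither $G_2$ nor $T_2$, so $\kappa$ is bounded on all such orders.

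**Corollary 19.** *(i) The supremum of $\kappa$ is $\Theta(\log n)$ over posets with at most $n$ elements, $\Theta(w)$ over posets of width at most $w$, and $\Theta(h)$ over posets of height at most $h$.*

*(ii) There are posets with arbitrarily large $s(P)$ and $\kappa(P)=O(\log s(P))$. There are also posets with arbitrarily large $s(P)$ and $\kappa(P)\ge\frac12\big(\sqrt{s(P)}-1\big)$.*

*Proof:* (i) The upper bounds are Theorem 14. For size, apply Lemma 15 to $T_t$ with $t=\lfloor\lg(n+2)\rfloor-1$. For width, take $t=w-1$, and note that $T_t$ is a union of $t+1$ chains: the midpoints, and the intervals of each length. For height, use Lemma 17.

(ii) A bundle or a dyadic tree has $s(P)=|P|$, so Theorem 14(i) gives the first statement. For the second, take $L_h$ with $h\ge2$. A bundle inside $L_h$ has at most $h^2$ elements. A dyadic tree inside it has at most $2h$ elements, because half of them form a chain. Thus $s(L_h)\le h^2$, and Lemma 17 gives the inequality. By Theorem 6, $s(L_h)$ tends to infinity with $h$. ∎

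So the lower bound in Theorem 18 is optimal up to a constant factor, and the upper bound is optimal up to the value of its exponent. We have not determined the best exponent, which lies between $\frac12$ and $11$.

## References

[1] V. E. Alekseev. Sorting algorithms with minimum memory. *Kibernetika*, 5(5):99–103, 1969.

[2] E. Arıkan and E. Telatar. On the rate of channel polarization. In *ISIT*, 2009.

[3] R. Badora, T. Kochanek, and B. Przebieracz. Approximate homomorphisms on lattices. *Arch. Math.*, 111(2):177–186, 2018.

[4] F. Chierichetti, A. Das, A. Dasgupta, and R. Kumar. Approximate modularity. In *FOCS*, 2015.

[5] V. Dujmović, G. Joret, and D. R. Wood. An improved bound for First-Fit on posets without two long incomparable chains. arXiv:1111.2370, 2011.

[6] U. Feige, M. Feldman, and I. Talgam-Cohen. Approximate modularity revisited. *SIAM J. Comput.*, 49(1):67–97, 2020. Numbering as in arXiv:1612.02034.

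[7] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2005.

[8] M. Gnacik, M. Guzik, and T. Kania. Approximate modularity: Kalton's constant is not smaller than 3. *Proc. Amer. Math. Soc.*, 149(2):661–669, 2021.

[9] C. Gottschalk and B. Peis. Submodular function maximization over distributive and integer lattices. arXiv:1505.05423, 2015.

[10] B. S. Ho and T. Kania. A new bound for the Kalton–Roberts constant. arXiv:2606.06807, 2026.

[11] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.*, 278(2):803–816, 1983.

[12] T. Kania. Approximate homomorphisms on orthomodular lattices. arXiv:2608.08723, 2026.

[13] D. E. Knuth. *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Section 5.3.4. Addison-Wesley, second edition, 1998.

[14] T. Nguyen, A. Scott, and P. Seymour. Induced subgraph density. IV. New graphs with the Erdős–Hajnal property. Preprint, 2023.

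[15] M. Ribe. Examples for the nonlocally convex three space problem. *Proc. Amer. Math. Soc.*, 73(3):351–355, 1979.

[16] I. Tomon. String graphs have the Erdős–Hajnal property. arXiv:2002.10350, 2020.
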